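\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\1{\mbox{\bf 1}}
\def\Y{\mathcal{Y}}
\def\F{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Ec{\mathcal{E}}
\def\Ic{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Worst-case Efficiency of Local Scoring Rules at Product Distributions:\\
Composite Local Bregman Divergences Are Not Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local homogeneous scoring rules fit an unnormalized model by evaluating it only on a neighborhood of each
observation. Kanamori and Takenouchi built such rules from sums of convex local potentials, and asked how the
accuracy depends on the neighborhoods and the potentials. We study this question on $\{\pm1\}^D$, for arbitrary
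neighborhood systems and twice continuously differentiable potentials. Our criterion is the asymptotic
efficiency relative to maximum likelihood, in the worst case over one-parameter conditional models whose true
label distributions are product distributions with marginal probabilities in $[1/4,3/4]$. When a score may read
$m\geq D^2$ values of the model, we prove that the best efficiency is of order $\min\{1,(\log m)^2/D\}$. Thus,
$\exp(\Theta(\sqrt{D}))$ values are necessary and sufficient for constant efficiency. In contrast, composite
local Bregman divergences need $\exp(\Omega(D/(\log D)^8))$ values, whatever their neighborhood system.
The loss is caused by requiring every local potential to be convex, rather than only their sum.
\end{abstract}

\section{Introduction}

The aim of this paper is to find how much statistical efficiency can be obtained from a limited number of
evaluations of an unnormalized model. On $\{\pm1\}^D$, the maximum likelihood estimator (MLE) of a general model
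reads all $2^D$ values through the normalization constant. The pseudo-likelihood~\cite{besag}, composite
likelihood~\cite{lindsay} and ratio matching~\cite{hyvarinen} read only a few values per observation. They
belong to the proper local homogeneous scores studied by Dawid, Lauritzen and Parry~\cite{dlp}.

Kanamori and Takenouchi~\cite{kt} gave a general way of constructing such scores. One chooses a graph on the
sample space and adds up convex potentials defined on its neighborhoods. The result is called a composite local
Bregman divergence. They obtained conditions for consistency from the connectedness of the graph, and applied
the scores to classification. The dependence of the efficiency on the graph and the potentials was left open.

Several authors have analyzed the efficiency of particular scores. Liang and Jordan~\cite{lj} compared composite
likelihoods, and Marlin and de Freitas~\cite{mdf} compared the pseudo-likelihood with ratio matching. Koehler,
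Heckett and Risteski~\cite{khr} and Qin and Risteski~\cite{qr} related score matching and its variants to
functional inequalities for Markov processes. The inefficiency found in \cite{khr} comes from bottlenecks in the
distribution. Nagai and Yano~\cite{ny} characterized when a given score is fully efficient in a given model. We
know of no earlier sharp bound in terms of the number of evaluations that covers all scores and all graphs.
Concerning the generality of the composite construction, Dawid et al.~\cite{dlp} doubted that every proper local
score splits into proper scores on cliques, and Griewank and Toint~\cite{gt} studied the corresponding problem
in optimization. These works do not ask whether anything is lost statistically by using only scores that split.

We measure a score $S$ by its worst efficiency $e(S)$ relative to the MLE. The worst case is over one-parameter
models for a label $y\in\{\pm1\}^D$ given a feature, in which the true labels are conditionally independent with
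probabilities in $[1/4,3/4]$. Suppose that the potentials are of class $C^2$ and that $S$ reads at most $m$
values per observation. We prove the following, where $C$ is an absolute constant.
\begin{enumerate}
 \item Every proper local homogeneous score has $e(S)\leq C(\log m)^2/D$.
 \item Every composite score has $e(S)\leq C(\log D)^4\sqrt{\log(mD)/D}$.
 \item There is a smooth strictly proper score with $m\leq\exp(C\sqrt{D})$ and $e(S)\geq0.99$. More generally,
       the order $\min\{1,(\log m)^2/D\}$ is attained for every $m\geq D^2$.
\end{enumerate}
Hence, with a number of evaluations that allows $99\%$ efficiency, all composite scores have efficiency at most
$D^{-1/4+o(1)}$.

Three restrictions should be kept in mind. The worst case includes models with interactions of any order. The
second result uses the presence of a feature, for which two values suffice, while the other two also hold
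without features. The third result counts only evaluations of the model, and it gives no finite-sample
guarantee.

The first result adapts the lower bound of Nisan and Szegedy~\cite{ns} on the approximate degree of OR, and the
third uses a polynomial that comes from quantum search~\cite{aa,szegedy}. The main work lies elsewhere. We show
that this polynomial can be built into a single convex local potential at all the product distributions
considered, and that no sum of convex local terms of similar cost has the same effect.

Section~\ref{sec:pre} defines locality and efficiency. Sections~\ref{sec:local}, \ref{sec:composite} and
\ref{sec:construction} prove the three results in turn. Section~\ref{sec:examples} gives examples, and
Section~\ref{sec:conclusion} discusses the remaining questions.

\section{Preliminaries}
\label{sec:pre}

We first fix the notation. Let $D\geq2$, $\Y=\{\pm1\}^D$ and $\F=(0,\infty)^{\Y}$. The Hamming distance is $d_H$,
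and $y^i$ is the point $y$ with its $i$th sign reversed. Products of vectors are taken componentwise, and $\1_y$
is the indicator of $y$. For $T\subset\{1,\ldots,D\}$, let $\chi_T(y)=\prod_{j\in T}y_j$ and
$\chi_i=\chi_{\{i\}}$. We consider the product distributions
\begin{align*}
 p_\theta(y)=\prod_{j=1}^D\frac{1+\theta_jy_j}{2},\qquad \theta\in\Theta=[-1/2,1/2]^D.
\end{align*}
The variance and the $L^2$ norm under $p_\theta$ are $\Var_\theta$ and $\|\cdot\|_\theta$. The letter $C$ denotes
a positive absolute constant that may change from line to line.

We use Markov's inequality~\cite{be}: a real polynomial $P$ of degree at most $r$ satisfies
\begin{align}
 \label{eqn:markov}
 |P'(0)|\leq\frac{2r^2}{t_0}\max_{[0,t_0]}|P|,\qquad t_0>0.
\end{align}

\subsection{Potentials and Locality}

In this paper, a \emph{potential} is a convex, 1-homogeneous $C^2$ function $\phi:\F\to\Rbb$. Its score and
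Bregman divergence are
\begin{align*}
 S(y,f)=-\partial_y\phi(f),\qquad D_\phi(f,g)=\phi(f)-\sum_{y\in\Y}f_y\partial_y\phi(g)\geq0.
\end{align*}
The continuously differentiable proper homogeneous scores are exactly those of this form~\cite{dlp}. The score
is strictly proper if $\phi$ is strictly convex on the probability simplex.

\begin{definition}[Local and composite scores]
 Let $m\geq2$. A score is $m$-local if there is an undirected graph $G$ on $\Y$, with closed neighborhoods
 $n(y)$ of size at most $m$, such that $S(y,f)$ depends on $f$ only through $f_{n(y)}$. It is $m$-composite if,
 for such a graph, its potential is a sum $\phi=\sum_K\phi_K$ over cliques $K$ of $G$, where each $\phi_K$ is a
 potential depending only on $f_K$.
\end{definition}

The composite local Bregman divergences of \cite{kt} have the potential
$\sum_{y\in\Y_0}f_y\phi_y(f_{b(y)}/f_y)$. Here $\Y_0\subset\Y$, each $\phi_y$ is convex, and $b(y)$ is the set of
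neighbors of $y$ in some graph. Each term is defined on a clique of the extended graph, which joins points at
distance at most two. Thus, if the $\phi_y$ are $C^2$ and $|b(y)|\leq\Delta$ for all $y$, the score is
$(\Delta^2+1)$-composite.

For a 1-homogeneous $C^2$ function $\phi$, define the Hessian form
\begin{align*}
 H^\phi_f(u,v)=\sum_{y,z\in\Y}\partial_y\partial_z\phi(f)\,f_yu_y\,f_zv_z,\qquad u,v\in\Rbb^\Y.
\end{align*}
By Euler's identity, it vanishes when $u$ or $v$ is constant. We abbreviate $H^\phi_{p_\theta}$ to $H_\theta$, and
write $M_\theta$ for the self-adjoint operator on $L^2(p_\theta)$ that represents it. The smallest and largest
eigenvalues of $M_\theta$ on functions of mean zero are $\lambda_-(\theta)$ and $\lambda_+(\theta)$. Let
$\lambda_-=\min_\Theta\lambda_-(\theta)$ and $\lambda_+=\max_\Theta\lambda_+(\theta)$.

\subsection{Efficiency}

As in Section~6 of \cite{kt}, we observe i.i.d.\ pairs of a feature $x$ and a label $y\in\Y$. Let $x$ take finitely
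many values, and consider the model
\begin{align}
 \label{eqn:model}
 q_t(y|x)\propto p_{\theta(x)}(y)\exp(t\,u^x_y),\qquad \theta(x)\in\Theta,\quad u^x\in\Rbb^\Y,
\end{align}
with true parameter $t=0$ and positive Fisher information $\Ebb_x\Var_{\theta(x)}(u^x)$. Given $x$, the derivative
of the score at $t=0$ is $-M_{\theta(x)}u^x$, and the second derivative of the expected score is
$H_{\theta(x)}(u^x,u^x)$. The sandwich formula for minimum score estimators~\cite{dmv} gives the relative
efficiency
\begin{align}
 \label{eqn:are}
 \frac{\{\Ebb_xH_{\theta(x)}(u^x,u^x)\}^2}
 {\Ebb_x\|M_{\theta(x)}u^x\|_{\theta(x)}^2\cdot\Ebb_x\Var_{\theta(x)}(u^x)}.
\end{align}
We read this as zero if the numerator vanishes. Under the usual regularity conditions, it is the asymptotic
variance of the MLE divided by that of the minimum score estimator.

\begin{definition}[Worst-case efficiency]
 The number $e(S)$ is the infimum of \eqref{eqn:are} over all feature distributions and all models
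 \eqref{eqn:model}.
\end{definition}

The next lemma is the classical Kantorovich inequality.

\begin{lemma}
 \label{lemma:kant}
 If $\lambda_-=0$, then $e(S)=0$. Otherwise, $e(S)=4\lambda_-\lambda_+/(\lambda_-+\lambda_+)^2$, and hence
 $\lambda_-/\lambda_+\leq e(S)\leq4\lambda_-/\lambda_+$. For models without features at a fixed $\theta$, the same
 statements hold with $\lambda_\pm(\theta)$.
\end{lemma}
\begin{proof}
 In the first case, take an eigenfunction with eigenvalue zero. In the second, expand the centered functions
 $u^x$ in eigenfunctions. Then \eqref{eqn:are} becomes $(\Ebb\lambda)^2/\Ebb\lambda^2$ for a random eigenvalue
 $\lambda\in[\lambda_-,\lambda_+]$, and
 \begin{align*}
  (\lambda_-+\lambda_+)\Ebb\lambda\geq\Ebb\lambda^2+\lambda_-\lambda_+\geq2(\lambda_-\lambda_+\Ebb\lambda^2)^{1/2}.
 \end{align*}
 Equality holds when $\lambda$ takes the values $\lambda_\pm$ with probabilities proportional to $1/\lambda_\pm$.
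 This is realized by two feature values, or at a fixed $\theta$ by a combination of two eigenfunctions.
\end{proof}

Let $E_j$ be the operator that averages over $y_j$ under $p_\theta$, and let $L_j=1-E_j$. These are commuting
orthogonal projections. The functions $\prod_{j\in J}(y_j-\theta_j)$, $J\subset\{1,\ldots,D\}$, form an orthogonal
basis on which $L_j$ has the eigenvalue $\1[j\in J]$. We index eigenvalues by $J$.

\begin{example}[Pseudo-likelihood]
 \label{example:pl}
 Let $\delta_iu(y)=u_y-u_{y^i}$. The potential
 $\phi_{\mathrm{PL}}(f)=\sum_{y,i}f_y\log\{f_y/(f_y+f_{y^i})\}$ has the Hessian form
 \begin{align*}
  \Ec_f(u)=\sum_{y,i}w_i(y)\{\delta_iu(y)\}^2,\qquad w_i(y)=\frac{f_yf_{y^i}}{2(f_y+f_{y^i})}.
 \end{align*}
 At $f=p_\theta$, the sum over $y$ equals $\|L_iu\|_\theta^2$. The eigenvalues are therefore $|J|$, and
 $e(S)=4D/(D+1)^2$ with $m=D+1$.
\end{example}

\begin{example}[Composite likelihood]
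 \label{example:cl}
 Partition the coordinates into $b$ blocks, and add the negative conditional log-likelihoods of each block
 given the rest. Then $M_\theta=\sum_I(1-\prod_{j\in I}E_j)$, where $I$ runs over the blocks. Its eigenvalue is the
 number of blocks that meet $J$, so $e(S)=4b/(b+1)^2$. For blocks of size at most $d$, the score is
 $b2^d$-composite.
\end{example}

\section{Efficiency of Local Scores}
\label{sec:local}

A graph may join points that are far apart in the Hamming distance. We first show that such edges have little
weight on average over $\theta$. Fix an even $C^1$ probability density $\rho$ on $\Rbb$ supported in
$[-1/4,1/4]$. The symbol $\Ebb_\theta$ refers to independent coordinates $\theta_j$ with density $\rho$. Put
$\beta=\Ebb_\theta\sqrt{1-\theta_1^2}<1$. Computing one coordinate at a time gives
$\Ebb_\theta\sqrt{p_\theta(y)p_\theta(z)}=2^{-D}\beta^{d_H(y,z)}$. Therefore, if $|n(y)|\leq m$ for all $y$,
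\begin{align}
 \label{eqn:affinity}
 \sum_{y\in\Y}\ \sum_{z\in n(y):\,d_H(y,z)\geq d}\Ebb_\theta\sqrt{p_\theta(y)p_\theta(z)}\leq m\beta^d.
\end{align}

For $t\in[0,1]$, the symbol $\Ebb_T$ refers to a random set $T$ that contains each index independently with
probability $t$. Note that $\Ebb_T\chi_T(y)\chi_T(z)=(1-2t)^{d_H(y,z)}$.

\begin{theorem}
 \label{theorem:local}
 Every $m$-local score satisfies $e(S)\leq C(\log m)^2/D$. The bound already holds for the infimum over models
 without features.
\end{theorem}
\begin{proof}
 By Lemma~\ref{lemma:kant}, we may assume $\lambda_->0$. Put $\widetilde{H}_\theta=H_\theta/\lambda_+(\theta)$. Then
 $|\widetilde{H}_\theta(\1_y,\1_z)|\leq\sqrt{p_\theta(y)p_\theta(z)}$, and this entry is zero unless $z\in n(y)$.
 By \eqref{eqn:affinity},
 \begin{align*}
  W(t):=\Ebb_\theta\Ebb_T\widetilde{H}_\theta(\chi_T,\chi_T)=\sum_{d=0}^DW_d(1-2t)^d,\qquad |W_d|\leq m\beta^d.
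 \end{align*}
 We have $0\leq W\leq1$ on $[0,1]$. Since $T=\emptyset$ contributes zero,
 \begin{align*}
  W'(0)=\sum_{i=1}^D\Ebb_\theta\widetilde{H}_\theta(\chi_i,\chi_i)
  \geq\frac{D}{2}\min_{\theta\in\Theta}\frac{\lambda_-(\theta)}{\lambda_+(\theta)}.
 \end{align*}
 Choose a positive integer $r\leq C\log m$ with $\sum_{d>r}2dm\beta^d\leq1$. Removing the terms with $d>r$ changes
 $W$ on $[0,1]$, and also $W'(0)$, by at most one. Then \eqref{eqn:markov} gives $W'(0)\leq4r^2+1$.
 Lemma~\ref{lemma:kant} completes the proof.
\end{proof}

\section{Efficiency of Composite Local Bregman Divergences}
\label{sec:composite}

The factor $r^2$ in Markov's inequality is attained by polynomials that grow quickly near the endpoint of the
interval. For composite scores, the non-negativity of each local divergence limits this growth along the
imaginary axis.

Throughout this section, $\phi=\sum_K\phi_K$ is $m$-composite, $\lambda_->0$, and $\phi$ is scaled so that
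$\lambda_+=1$. We write $H^K_\theta$ for the Hessian form of $\phi_K$ at $p_\theta$.

\subsection{Two Polynomials}

Give each clique $K$ a random center $c$, drawn from the conditional distribution $p_\theta(\cdot|K)$. For
families $u=(u^c)_{c\in\Y}$ and $v=(v^c)_{c\in\Y}$ of functions on $\Y$, define
\begin{align*}
 \Hc(u,v)=\Ebb_\theta\sum_K\sum_{c\in K}p_\theta(c|K)\,H^K_\theta(u^c,v^c).
\end{align*}
This form is positive semidefinite, and constants lie in its kernel. We extend it bilinearly to complex
families. Let
\begin{align*}
 a_i^c(y)=c_iy_i,\qquad a_T=\prod_{j\in T}a_j,\qquad a_*=\sum_{i=1}^Da_i,
\end{align*}
and put $g=\sum_i\Hc(a_i,a_i)$ and $g_*=\Hc(a_*,a_*)$. Since $a_T^c=\pm\chi_T$, we have
$\Hc(a_T,a_T)=\Ebb_\theta H_\theta(\chi_T,\chi_T)$. Hence,
\begin{align}
 \label{eqn:g}
 \Hc(a_T,a_T)\leq1,\qquad g\geq D\lambda_-/2.
\end{align}
Define the polynomials
\begin{align}
 \label{eqn:U}
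 U(t)&=\Ebb_T\Hc(a_*,a_T)=\sum_i\Hc\Big(a_i,\ \prod_j(1-t+ta_j)\Big),\\
 \label{eqn:V}
 V(t)&=\Ebb_T\Hc\Big(\sum_{i\in T}a_i,\,a_T\Big)=\sum_i\Hc\Big(a_i,\ ta_i\prod_{j\neq i}(1-t+ta_j)\Big).
\end{align}
The right-hand sides give $U'(0)=g_*$ and $V'(0)=g$. Moreover,
$\Ebb_T\Hc(\sum_{i\in T}a_i,\sum_{i\in T}a_i)=(t-t^2)g+t^2g_*$. The Cauchy--Schwarz inequality and \eqref{eqn:g} yield
\begin{align}
 \label{eqn:real}
 |U(t)|\leq\sqrt{g_*},\qquad |V(t)|\leq\sqrt{tg}+t\sqrt{g_*},\qquad 0\leq t\leq1.
\end{align}

The next lemma shows that both polynomials are close to polynomials of low degree.

\begin{lemma}
 \label{lemma:tail}
 We can write $U(t)=\sum_{d=0}^DU_d(1-2t)^d$ and $V(t)=t\sum_{d=0}^DV_d(1-2t)^d$ with
 $|U_d|,|V_d|\leq Dm^2\beta^d$.
\end{lemma}
\begin{proof}
 The factor $1-t+ta_j^c(y)$ is $1$ if $y_j=c_j$, and $1-2t$ otherwise. Thus, $U_d$ and $V_d$ are sums of $D$ terms
 $\Hc(a_i,v)$ in which $|v^c_y|\leq1$, and $v_y^c=0$ for $d_H(c,y)<d$.

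 Fix $\theta$ and write $p=p_\theta$. Since every $H^K_\theta$ is positive semidefinite,
 \begin{align*}
  \sum_K|H^K_\theta(\1_z,\1_y)|\leq\{H_\theta(\1_z,\1_z)H_\theta(\1_y,\1_y)\}^{1/2}\leq\sqrt{p(z)p(y)}.
 \end{align*}
 For $c,z\in K$, we have $p(c|K)\leq\min\{1,p(c)/p(z)\}\leq\sqrt{p(c)/p(z)}$. Expanding $\chi_i$ in the indicators
 $\1_z$, we obtain
 \begin{align*}
  \sum_{K\ni c}p(c|K)\,|H^K_\theta(\chi_i,\1_y)|
  \leq\sum_{z\in n(c)}\sqrt{\frac{p(c)}{p(z)}}\sqrt{p(z)p(y)}\leq m\sqrt{p(c)p(y)}.
 \end{align*}
 The left-hand side vanishes unless $y\in n(c)$. Summing over $c$ and $y$ and using \eqref{eqn:affinity} gives
 $|\Hc(a_i,v)|\leq m^2\beta^d$.
\end{proof}

\subsection{Convexity of Local Potentials}

\begin{lemma}
 \label{lemma:imaginary}
 For purely imaginary $t$, we have $|U(t)|,|V(t)|\leq CD^2\exp(CD|t|^2)$.
\end{lemma}
\begin{proof}
 Fix $i$. The $i$th term of \eqref{eqn:U} or \eqref{eqn:V} is $\Hc(a_i,v)$ with
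 $v^c_y=\prod_j(\alpha_j+tc_jy_j)$, where $\alpha_j=1-t$ for $j\neq i$ and $\alpha_i\in\{1-t,0\}$.

 First, we express $p_\theta v^c$ as a complex mixture of product distributions. Let $\xi_1,\ldots,\xi_D$ be
 independent with density $\rho$, let $\nu$ be their common variance, and put
 $\omega_j=\theta_j+(1-\theta_j^2)\xi_j/\nu$. For $y_j=\pm1$,
 \begin{align*}
  \Ebb_\xi\big[\omega_j\{1+(\theta_j+\xi_j)y_j\}\big]=\theta_j+y_j=y_j(1+\theta_jy_j).
 \end{align*}
 It follows that
 \begin{align}
  \label{eqn:mixture}
  p_\theta v^c=\Ebb_\xi\Big[\prod_j(\alpha_j+tc_j\omega_j)\ p_{\theta+\xi}\Big].
 \end{align}
 The numbers $\omega_j$ are real and bounded by an absolute constant. Since $t$ is purely imaginary,
 \begin{align}
  \label{eqn:weight}
  |\alpha_j+tc_j\omega_j|=\{1+|t|^2(1-c_j\omega_j)^2\}^{1/2}\leq\exp(C|t|^2),\qquad j\neq i.
 \end{align}

 Next, we pass from Hessians to divergences. We have
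 $\partial p_\theta/\partial\theta_i=p_\theta(\chi_i-\theta_i)/(1-\theta_i^2)$. Thus, for fixed $s\in\Theta$,
 \begin{align*}
  H^K_\theta(\chi_i,p_s/p_\theta)=-(1-\theta_i^2)\frac{\partial}{\partial\theta_i}D_{\phi_K}(p_s,p_\theta).
 \end{align*}
 Insert \eqref{eqn:mixture} into the definition of $\Hc$, put $s=\theta+\xi$, and integrate by parts in $\theta_i$
 with $s$ fixed. The result is
 \begin{align}
  \label{eqn:parts}
  \Hc(a_i,v)=\sum_K\iint\frac{\partial\Psi_K}{\partial\theta_i}(\theta,s)\,D_{\phi_K}(p_s,p_\theta)\,d\theta\,ds,
 \end{align}
 where, with $\xi=s-\theta$,
 \begin{align*}
  \Psi_K(\theta,s)=(1-\theta_i^2)\sum_{c\in K}p_\theta(c|K)\,c_i
  \prod_j\big\{(\alpha_j+tc_j\omega_j)\rho(\theta_j)\rho(\xi_j)\big\}.
 \end{align*}
 There is no boundary term, because $\rho$ is $C^1$ with compact support.

 Only the $i$th factor of the product depends on $\theta_i$, and
 $|\partial\log p_\theta(c|K)/\partial\theta_i|\leq8/3$ on the support. By \eqref{eqn:weight},
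 \begin{align*}
  \Big|\frac{\partial\Psi_K}{\partial\theta_i}\Big|
  \leq C\exp(CD|t|^2)\,\1\big[|\theta_i|,|\xi_i|\leq1/4\big]\prod_{j\neq i}\rho(\theta_j)\rho(\xi_j).
 \end{align*}
 This bound does not depend on $K$. The divergences $D_{\phi_K}$ are non-negative and add up to $D_\phi$, so
 \eqref{eqn:parts} gives
 \begin{align*}
  |\Hc(a_i,v)|\leq C\exp(CD|t|^2)\,\Ebb D_\phi(p_{\theta+\xi},p_\theta).
 \end{align*}
 In this expectation, all coordinates of $\theta$ and $\xi$ are independent and symmetric on $[-1/4,1/4]$.

 Finally, $\Ebb_\xi p_{\theta+\xi}=p_\theta$, so the expectation equals $\Ebb[\phi(p_{\theta+\xi})-\phi(p_\theta)]$.
 Since $p_\theta$ is affine in each $\theta_j$,
 \begin{align*}
  \frac{\partial^2}{\partial\theta_j^2}\phi(p_\theta)=\frac{H_\theta(\chi_j,\chi_j)}{(1-\theta_j^2)^2}\leq\frac43,
  \qquad\theta\in\Theta.
 \end{align*}
 Add the centered variables $\xi_j$ one at a time. By Taylor's theorem, each increases the expected potential by
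 at most one. Hence, $\Ebb D_\phi(p_{\theta+\xi},p_\theta)\leq D$. Summing over $i$ proves the lemma.
\end{proof}

A growth bound of this kind improves Markov's inequality. The following lemma is proved in
Appendix~\ref{appendix:polynomial}.

\begin{lemma}
 \label{lemma:polynomial}
 Let $a,B\geq1$, and let $r$ be a positive integer. Suppose that a real polynomial $P$ of degree at most $r$
 satisfies $|P(t)|\leq B\exp(a|t|^2)$ for all purely imaginary $t$. Put $t_0=(8ar)^{-1/2}$ and
 $\ell=\lceil\log_2(4Br)\rceil$. Then,
 \begin{align*}
  |P'(0)|\leq\frac{2\ell^2}{t_0}\Big(1+\max_{[0,t_0]}|P|\Big).
 \end{align*}
\end{lemma}

\begin{theorem}
 \label{theorem:composite}
 Every $m$-composite score satisfies
 \begin{align*}
  e(S)\leq C(\log D)^4\sqrt{\frac{\log(mD)}{D}}.
 \end{align*}
 In particular, $e(S)\geq e_0>0$ requires $\log(mD)\geq e_0^2D/\{C(\log D)^8\}$.
\end{theorem}
\begin{proof}
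 We may assume $m\leq2^D$, $\lambda_->0$ and $\lambda_+=1$. Choose a positive integer $r\leq C\log(mD)$ such that
 $\sum_{d\geq r}2dDm^2\beta^d\leq1$. Let $F$ be $U$ or $V$, and let $P$ consist of its terms with $d<r$ in
 Lemma~\ref{lemma:tail}. Then $P$ has degree at most $r$. The difference $F-P$ is bounded by one on $[0,1]$, and so
 is its derivative at zero. On the imaginary axis, it is bounded by $(1+|t|)(1+4|t|^2)^{D/2}$.

 By Lemma~\ref{lemma:imaginary}, we can apply Lemma~\ref{lemma:polynomial} to $P$ with $a=CD$ and $B=CD^2$. This
 gives
 \begin{align*}
  |F'(0)|\leq\Lambda\Big(1+\max_{[0,t_0]}|F|\Big),\qquad \Lambda=5\ell^2/t_0,
 \end{align*}
 where $\ell\leq C\log D$ and $1\leq1/t_0\leq C\sqrt{D\log(mD)}$.

 For $F=U$, \eqref{eqn:real} gives $g_*\leq\Lambda(1+\sqrt{g_*})$, so that $\sqrt{g_*}\leq2\Lambda$. For $F=V$, it
 then gives
 \begin{align*}
  g\leq\Lambda\big(1+\sqrt{t_0g}+2\Lambda t_0\big)\leq3\Lambda^2t_0+\frac{\Lambda^2t_0+g}{2},
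 \end{align*}
 where we used $\Lambda t_0\geq1$. Therefore, $g\leq7\Lambda^2t_0=175\ell^4/t_0$. By Lemma~\ref{lemma:kant} and
 \eqref{eqn:g}, $e(S)\leq8g/D$, and the theorem follows.
\end{proof}

\section{Strictly Proper Local Scores of Optimal Order}
\label{sec:construction}

We now show that Theorem~\ref{theorem:local} is sharp. We choose a sparse polynomial in $L_1,\ldots,L_D$ that is
close to the identity on functions of mean zero. Then we correct the pseudo-likelihood so that this polynomial
becomes its Hessian at every $p_\theta$.

\subsection{A Sparse Polynomial}

For a multilinear polynomial $A(\zeta_1,\ldots,\zeta_D)$, let $A(J)$ be its value at the indicator vector of $J$.
The operator $A(L)=A(L_1,\ldots,L_D)$ has the eigenvalues $A(J)$. We identify a monomial with its set of indices.

The next lemma is a polynomial form of Szegedy's quantum walk search~\cite{szegedy}. The use of a graph of
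bounded degree to save a logarithmic factor goes back to Aaronson and Ambainis~\cite{aa}.

\begin{lemma}
 \label{lemma:sparse}
 For $0<\eta\leq1$, there is a multilinear polynomial $A$ of degree at most $C\sqrt{D/\eta}$, with at most
 $\exp(C\sqrt{D/\eta})$ monomials, such that $A(\emptyset)=1$ and $0\leq A(J)\leq\eta/|J|$ for $J\neq\emptyset$.
\end{lemma}
\begin{proof}
 Let $n=\lceil\sqrt{D}\rceil^2\leq4D$. The lazy walk on the Margulis--Gabber--Galil expander
 \cite[Section~8]{hlw} is an $n\times n$ symmetric stochastic matrix $X$ with at most nine non-zero entries per
 row. Its eigenvalues on the complement of the constants lie in $[0,1-\gamma_0]$, for an absolute constant
 $\gamma_0>0$.

 Put $\zeta_j=0$ for $j>D$ and $\Pi=\mathrm{diag}(1-\zeta_j)$. We have
 $X\preceq(1-\gamma_0)\mathrm{Id}+\gamma_0\1\1^{\top}/n$. Hence, at the indicator of $J$, the spectrum of $\Pi X\Pi$
 lies in $[0,1-\gamma_0|J|/n]$. The Fej\'er polynomial
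 \begin{align*}
  F_k(x)=\frac{1-\cos(k\arccos x)}{k^2(1-x)}
 \end{align*}
 has degree $k-1$. It satisfies $F_k(1)=1$ and $0\leq F_k(x)\leq2/\{k^2(1-x)\}$ on $[0,1)$.

 Take $k=\lceil\sqrt{8D/(\gamma_0\eta)}\rceil$, and let $A$ be $n^{-1}\1^{\top}F_k(\Pi X\Pi)\1$ reduced by
 $\zeta_j^2=\zeta_j$. It has the stated values. Each monomial is a subset of the vertices of a walk with $k-1$
 steps. Thus, the degree is at most $k$, and there are at most $n18^k$ monomials.
\end{proof}

Fix $\eta\leq1/4$ and such a polynomial $A$. Let $A_i$ be $A$ with $\zeta_i$ set to zero, and define
\begin{align*}
 R=1-A-\sum_i\{1-A(\{i\})\}\,\zeta_iA_i.
\end{align*}
Then $R(J)=0$ for $|J|\leq1$, so $R$ has no constant or linear monomial. The Hessian form that we aim at is
\begin{align}
 \label{eqn:target}
 \sum_i\|L_iA_i(L)u\|_\theta^2+\|R(L)u\|_\theta^2+\frac{\eta}{D}\sum_i\|L_iu\|_\theta^2.
\end{align}
Its eigenvalue is $\sum_{i\in J}A(J\setminus\{i\})^2+R(J)^2+\eta|J|/D$, which equals $1+\eta/D$ for $|J|=1$. For
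$|J|\geq2$, the first sum is at most $2\eta^2$, and $1-3\eta\leq R(J)\leq1$. Therefore, all eigenvalues with
$J\neq\emptyset$ lie in $[1-6\eta,1+6\eta]$.

\subsection{Correction of the Pseudo-likelihood}

Call a triple $q=(y,i,j)$ with $i\neq j$ a \emph{site}, and define $(\Box u)_{ij}(y)=\delta_i\delta_ju(y)$. We have
$\Box\log p_\theta=0$. Our next step is to express \eqref{eqn:target} through $\Ec_{p_\theta}(u)$ and $\Box u$.

By grouping monomials, write
\begin{align*}
 A_i=1+\sum_{j\neq i}\zeta_jA_{ij},\qquad R=\sum_{i<j}\zeta_i\zeta_jR_{ij},
\end{align*}
where $A_{ij}$ and $R_{ij}$ involve neither $\zeta_i$ nor $\zeta_j$. Let $\pi_j(y)=f_{y^j}/(f_y+f_{y^j})$, so that
$w_i=f\pi_i/2$. At $f=p_\theta$, we have $\pi_j(y)=(1-\theta_jy_j)/2$ and $L_j=\pi_j\delta_j$. For this $f$ and a
function $v$ on sites, define
\begin{align*}
 (Bv)_{ij}=\frac12w_i\pi_j\,A_{ij}(L)v_{ij},\qquad
 Nv=\sqrt{f}\sum_{i<j}\pi_i\pi_j\,R_{ij}(L)v_{ij}.
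\end{align*}
Also let $(\dv v)_i=\sum_{j\neq i}\delta_jv_{ij}$.

When $y_j$ is reversed, $w_i\pi_j$ is unchanged and $A_{ij}(L)\delta_i\delta_ju$ changes sign. Hence,
$\delta_j(B\Box u)_{ij}=2(B\Box u)_{ij}=w_iL_jA_{ij}(L)\delta_iu$. We obtain
\begin{align}
 \label{eqn:BN}
 \delta_iu+\frac{(\dv B\Box u)_i}{w_i}=\delta_iA_i(L)u,\qquad N\Box u=\sqrt{p_\theta}\,R(L)u.
\end{align}

We extend $B$ and $N$ to every $f\in\F$. Let $\Ic$ consist of the sets $T\cup\{i,j\}$ for which $T$ is a monomial of
$A_{ij}$ or $R_{ij}$. Each of them is a monomial of $A$ with at most one index added. Thus,
\begin{align}
 \label{eqn:family}
 |\Ic|\leq\exp(C\sqrt{D/\eta}),\qquad |I|\leq C\sqrt{D/\eta}\quad(I\in\Ic).
\end{align}
A \emph{face} will mean a set $Q(y,I)=\{z\in\Y\,|\,z_k=y_k\text{ for }k\notin I\}$ with $I\in\Ic$.

Expanding $\prod_{k\in T}\pi_k\delta_k$ writes $B$ and $N$ as finite sums of matrices having one non-zero entry
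each. For $B$, this entry is in row $(y,i,j)$ and column $(z,i,j)$, and it is a constant multiple of
$f_y\prod_{k\in I}\pi_k(y)$. For $N$, it is in row $y$ and column $(z,i,j)$, with $\sqrt{f_y}$ in place of $f_y$. In
both cases, $i,j\in I\in\Ic$ and $z\in Q(y,I)$. These expressions make sense for all $f\in\F$.

Fix a smooth function $\iota:\Rbb\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Multiply each of
the above entries by
\begin{align}
 \label{eqn:cutoff}
 \prod_{z',z''\in Q(y,I)}\iota\bigg(\frac{\log(f_{z'}/f_{z''})}{D\log3}\bigg),
\end{align}
and denote the resulting sums by $B_f$ and $N_f$. The factor \eqref{eqn:cutoff} is one at every $p_\theta$. It
vanishes unless the ratios of $f$ on the face are at most $9^D$.

For functions $\tau$ and $v$ on sites, define
\begin{align*}
 \Gamma_f(\tau,v)=2\langle\tau v,B_f(\tau v)\rangle
 +\sum_{y,i}\frac{\{(\dv[\tau B_f(\tau v)])_i(y)\}^2}{w_i(y)}+|N_f(\tau v)|^2,
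\end{align*}
where the inner product and the norm are Euclidean. Since $\delta_j$ is a symmetric matrix, completing the square
gives
\begin{align}
 \nonumber
 &\Ec_f(u)+\Gamma_f(\tau,\Box u)\\
 \label{eqn:square}
 &\qquad=\sum_{y,i}w_i(y)\bigg\{\delta_iu(y)+\frac{(\dv[\tau B_f(\tau\Box u)])_i(y)}{w_i(y)}\bigg\}^2
 +|N_f(\tau\Box u)|^2\geq0.
\end{align}
For $f=p_\theta$ and $\tau=1$, \eqref{eqn:BN} shows that this is the sum of the first two terms of
\eqref{eqn:target}. The inequality holds for all $f$ and all $\tau$, which allows us to switch the correction off
at any set of sites.

\subsection{Convexity of the Potential}

For a scale $0<\sigma\leq1$, define the smooth 1-homogeneous function
\begin{align*}
 \psi_\sigma(f)=\frac12\Gamma_f(\tau,h),\qquad h=\Box\log f,\quad \tau_q=\iota(h_q/\sigma).
\end{align*}
We say that $\sigma$ is \emph{good} for $f$ if no $|h_q|$ belongs to $[\sigma,2\sigma]$.

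\begin{lemma}
 \label{lemma:scales}
 The function $\psi_\sigma$ is a sum of terms, each depending only on the values of $f$ on two intersecting faces.
 There is a constant $\Lambda_0$, depending on $D$ and $\eta$ but not on $\sigma$, $f$ or $u$, such that:
 \begin{enumerate}
  \item[(a)] $H^{\psi_\sigma}_f(u,u)\geq-\Lambda_0\Ec_f(u)$;
  \item[(b)] $H^{\psi_\sigma}_f(u,u)\geq-(1+\Lambda_0\sigma)\Ec_f(u)$ if $\sigma$ is good for $f$;
  \item[(c)] $H^{\psi_\sigma}_{p_\theta}(u,u)=\Gamma_{p_\theta}(1,\Box u)$ for $\theta\in\Theta$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 Expanding $\Gamma_f$ writes $\psi_\sigma$ as a finite sum of terms
 \begin{align}
  \label{eqn:term}
  \gamma(f)\,\sigma^2\Phi(h/\sigma).
 \end{align}
 Here $\gamma$ is smooth and 1-homogeneous, and $\Phi(v)$ is $v_q\iota(v_q)\,v_{q'}\iota(v_{q'})$ multiplied by at most
 two further factors of the form $\iota(v_{q''})$. Neither $\gamma$ nor $\Phi$ depends on $\sigma$. The function $\Phi$
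 and its first two derivatives are bounded.

 A term from the first part of $\Gamma_f$ involves one face. A term from the second part involves two faces that
 both contain $y$ and $y^i$. A term from the third part involves two faces that both contain the row index of
 $N_f$. This proves the first assertion.

 Fix a term, and let $Z$ be the union of its faces. The set $Z$ is connected by edges of the cube. Outside the
 support of $\gamma$, the term vanishes near $f$. On the support, the ratios of $f$ on $Z$ are at most $81^D$. By
 homogeneity, we may assume that $\max_Zf=1$ and that $u$ vanishes at some point of $Z$. Then $f_Z$ lies in a fixed
 compact set, and the weights $w_i$ on edges in $Z$ are bounded below. Consequently,
 $\max_Z|u|^2=O(\Ec_f(u))$. In this proof, implied constants may depend on $D$ and $\eta$.

 The Hessian form of \eqref{eqn:term} is its second derivative along $s\mapsto f(1+su)$ at $s=0$. Along this line,
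 $h$ has the derivative $\Box u$. For $k=1,2$, the $k$th derivatives of $\gamma$ and of the relevant $h_q$ are
 $O(\max_Z|u|^k)$. By the chain rule, the Hessian form is
 \begin{align}
  \label{eqn:chain}
  \gamma(f)\,\nabla^2\Phi(h/\sigma)[\Box u,\Box u]+O(\sigma\Ec_f(u)).
 \end{align}
 Both terms are $O(\Ec_f(u))$, which proves (a).

 If $\sigma$ is good, every factor $\iota$ in $\Phi$ is constant near $h/\sigma$. The leading terms of
 \eqref{eqn:chain} then add up to $\Gamma_f(\tau,\Box u)$, and (b) follows from \eqref{eqn:square}.

 At $f=p_\theta$, we have $h=0$ and $\tau=1$. Since $\Phi(0)=0$ and $\nabla\Phi(0)=0$, the remainder in
 \eqref{eqn:chain} is zero. This proves (c).
\end{proof}

For each $f$, only boundedly many dyadic scales fail to be good. Averaging over the scales, as in the familiar
logarithmic cutoff, therefore restores convexity.

\begin{theorem}
 \label{theorem:construction}
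 For $0<\varepsilon\leq1/2$, there is a smooth, strictly proper, $m$-local homogeneous score such that
 \begin{align*}
  m\leq\exp(C\sqrt{D/\varepsilon}),\qquad 1-\varepsilon\leq\lambda_-\leq\lambda_+\leq1+\varepsilon.
 \end{align*}
 In particular, $e(S)\geq1-\varepsilon^2$.
\end{theorem}
\begin{proof}
 Take $\eta=\varepsilon/6$. For a positive integer $k_0$, let
 \begin{align*}
  \phi=\Big(1+\frac{\eta}{D}\Big)\phi_{\mathrm{PL}}+\frac{1}{k_0}\sum_{k=1}^{k_0}\psi_{2^{-k}}.
 \end{align*}
 Each site spoils at most two of the scales $2^{-k}$. Thus, for any $f$, all but at most $2^{D+1}D^2$ scales are
 good. By Lemma~\ref{lemma:scales}(a) and (b),
 \begin{align*}
  H^\phi_f(u,u)\geq\Big\{\frac{\eta}{D}-\frac{\Lambda_0(1+2^{D+1}D^2)}{k_0}\Big\}\Ec_f(u).
 \end{align*}
 Choose $k_0$ so large that the coefficient is positive. Since $\Ec_f(u)>0$ for non-constant $u$, the function
 $\phi$ is convex on $\F$ and strictly convex on the simplex.

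 By Lemma~\ref{lemma:scales}(c), $H_\theta(u,u)$ equals \eqref{eqn:target}. This gives the bounds on $\lambda_\pm$,
 and Lemma~\ref{lemma:kant} gives the bound on $e(S)$.

 Finally, $\partial_y\partial_z\phi$ vanishes unless $d_H(y,z)\leq1$, or the coordinates at which $y$ and $z$ differ
 lie in $I\cup I'$ for some $I,I'\in\Ic$. By \eqref{eqn:family}, each $y$ has at most $\exp(C\sqrt{D/\eta})$ such
 points $z$.
\end{proof}

Smaller values of $m$ are reached by applying this score in blocks.

\begin{theorem}
 \label{theorem:tradeoff}
 For $m\geq D^2$, the supremum of $e(S)$ over smooth, strictly proper, $m$-local homogeneous scores is within
 absolute constant factors of $\min\{1,(\log m)^2/D\}$.
\end{theorem}
\begin{proof}
 The upper bound follows from Theorem~\ref{theorem:local} and $e(S)\leq1$.

 For the lower bound, let $\exp(C_1\sqrt{d})$, with $C_1\geq1$, bound the neighborhood size in
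 Theorem~\ref{theorem:construction} for dimension $d$ and $\varepsilon=1/2$. Put
 $d=\min\{D,\lfloor(\log m)^2/(4C_1^2)\rfloor\}$. If $d\leq1$, the pseudo-likelihood is sufficient.

 Otherwise, partition the coordinates into $b=\lceil D/d\rceil$ blocks of size at most $d$. For every block and
 every value of the coordinates outside it, apply the potential of Theorem~\ref{theorem:construction} to the
 corresponding restriction of $f$. For a block of size one, use $\phi_{\mathrm{PL}}$. Add all these potentials.

 The Hessian form of the sum vanishes only on constants, so the score is strictly proper. Its neighborhoods have
 at most $D\exp(C_1\sqrt{d})\leq m$ points. The restrictions of $p_\theta$ are proportional to product
 distributions. By homogeneity, $H_\theta$ therefore lies between $1/2$ and $3/2$ times the form in
 Example~\ref{example:cl}. Hence, $e(S)\geq1/(3b)\geq d/(6D)$.
\end{proof}

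\section{Examples}
\label{sec:examples}

\begin{example}[Polynomially many evaluations]
 Let $m=D^k$ for a fixed $k\geq2$. By Theorem~\ref{theorem:tradeoff}, the best worst-case efficiency is of order
 $(\log D)^2/D$. Thus, no choice of graph and potential improves on the pseudo-likelihood by more than a factor of
 order $(\log D)^2$. The composite likelihood with blocks of size $\lfloor\log_2D\rfloor$ gains one of these two
 logarithms.
\end{example}

\begin{example}[Scores of Kanamori and Takenouchi]
 The local pseudo-spherical score, the local density-power score and the extended composite likelihood of
 \cite{kt} have smooth convex local potentials. On any graph with maximum degree $\exp(O(\sqrt{D}))$,
 Theorem~\ref{theorem:composite} gives $e(S)=O(D^{-1/4}(\log D)^4)$ for each of them, for all values of the tuning
 parameters. The same holds for their positive combinations. Theorem~\ref{theorem:construction} with
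 $\varepsilon=0.1$ attains $e(S)\geq0.99$ with neighborhoods of this size.
\end{example}

\begin{example}[A single distribution]
 Fix $p=p_\theta$, and let $A$ be as in Lemma~\ref{lemma:sparse}. With $v=f/p$, consider
 \begin{align*}
  \phi(f)=\sum_{y\in\Y}p(y)\frac{\{v_y-(A(L)v)_y\}^2}{2v_y}.
 \end{align*}
 Each term is the perspective of a convex quadratic function, so the score is
 $\exp(C\sqrt{D/\eta})$-composite. Its eigenvalues at $p$ are $\{1-A(J)\}^2\in[(1-\eta)^2,1]$ for $J\neq\emptyset$.
 Hence, Theorem~\ref{theorem:composite} cannot be deduced from the Hessian at one prescribed distribution. The
 obstruction appears when the same convex local potentials have to serve a family of distributions.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We determined the order of the best worst-case efficiency at the product distributions $p_\theta$, for proper
homogeneous scores that read $m\geq D^2$ values. Constant efficiency takes $\exp(\Theta(\sqrt{D}))$ values in
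general. For composite local Bregman divergences with $C^2$ local potentials, it takes $\exp(D^{1-o(1)})$ values.

Some questions remain. For composite scores, there is a gap between the efficiency of order $(\log m)/D$ in
Example~\ref{example:cl} and our upper bounds. We also do not know whether Theorem~\ref{theorem:composite} holds
for models without features, since its proof uses one upper bound on $\lambda_+(\theta)$ for all $\theta$.
Finally, our construction uses extremely small scales, so the asymptotic variance may become relevant only for
very large samples. It would be useful to know how much of the gain survives under a bound on the third
derivatives of the potential.

\appendix

\section{Proof of Lemma~\ref{lemma:polynomial}}
\label{appendix:polynomial}

Put $\widetilde{P}(x)=P(\sqrt{-1}\,x/\sqrt{8a})$. For a standard normal variable $Z$,
\begin{align*}
 \Ebb|\widetilde{P}(Z)|^2\leq B^2\,\Ebb\exp(Z^2/4)=\sqrt{2}B^2.
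\end{align*}
Expand $\widetilde{P}=\sum_{n=0}^r\alpha_nh_n$ in the orthonormal Hermite polynomials. They satisfy
$h_n'=\sqrt{n}\,h_{n-1}$ and $|h_n(0)|\leq1$. By the Cauchy--Schwarz inequality, for every $k\geq0$,
\begin{align*}
 |\widetilde{P}^{(k)}(0)|\leq r^{k/2}\sum_{n=0}^r|\alpha_n|\leq r^{k/2}\sqrt{r+1}\,2^{1/4}B\leq2Br\cdot r^{k/2}.
\end{align*}
Equivalently, $|P^{(k)}(0)|\,t_0^k\leq2Br$. On $[0,t_0]$, the Taylor polynomial of $P$ of degree $\ell$ therefore
differs from $P$ by at most
\begin{align*}
 2Br\sum_{k>\ell}\frac{1}{k!}\leq4Br\,2^{-\ell}\leq1.
\end{align*}
Its derivative at zero is $P'(0)$. Applying \eqref{eqn:markov} to it proves the lemma.

\end{document}
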